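# An elementary proof of the central limit theorem behind the high-dimensional test for the EU portfolio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodnar, Dmytriv, Okhrin, Parolya and Schmid base their test for the expected utility (EU) portfolio on the joint asymptotic normality of five estimators, when the number of assets $p$ and the sample size $n$ satisfy $p/n\to c\in[0,1)$. Their proof uses a limit theorem for eigenvectors of large random matrices. We prove the same result from the rotation invariance of the normal distribution and the classical central limit theorem. The sample mean and the sample covariance matrix are embedded in one central Wishart matrix, which reduces the problem exactly to dimension at most four. A single formula then gives every entry of the limiting covariance matrix.

## 1 Introduction

In the mean-variance framework of Markowitz (1952), an investor with risk aversion $\gamma>0$ maximizes $\mathbf w'\boldsymbol\mu-\frac\gamma2\mathbf w'\boldsymbol\Sigma\mathbf w$ subject to $\mathbf w'\mathbf 1_p=1$. Here $\boldsymbol\mu$ and $\boldsymbol\Sigma$ are the mean vector and covariance matrix of the returns. The maximizer is the EU portfolio

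$$
\mathbf w_{EU}=\frac{\boldsymbol\Sigma^{-1}\mathbf 1_p}{\mathbf 1_p'\boldsymbol\Sigma^{-1}\mathbf 1_p}+\gamma^{-1}\mathbf Q\boldsymbol\mu,
\qquad
\mathbf Q=\boldsymbol\Sigma^{-1}-\frac{\boldsymbol\Sigma^{-1}\mathbf 1_p\mathbf 1_p'\boldsymbol\Sigma^{-1}}{\mathbf 1_p'\boldsymbol\Sigma^{-1}\mathbf 1_p},
$$

whose first term is the global minimum variance (GMV) portfolio.

Bodnar et al. (2020) test whether a given portfolio equals $\mathbf w_{EU}$ by using it as a shrinkage target. Their main result, Theorem 1, is the joint limit law of the three estimated parameters of the efficient frontier and the sample mean and variance of the target. Their proof conditions on the sample mean, applies the eigenvector limit theorem of Bai, Liu and Wong (2011), and evaluates moments of the Marchenko–Pastur law. A second limit theorem, for non-central $\chi^2$ variables, handles the sample mean. The two limits are merged into an auxiliary $5\times5$ covariance matrix, which is then transformed into the final one.

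Part of this result is accessible without random matrix theory. Kan and Smith (2008) give the exact law of the sample frontier. Bodnar et al. (2019) and Kan, Lassance and Wang (2024) derive high-dimensional limits for the frontier parameters and portfolio weights from stochastic representations. The limit law of the three frontier estimators also appears in Bodnar et al. (2024, Theorem 2.2). These results do not include the sample variance of the target, for which the sample covariance matrix and its inverse must be treated jointly. We know of no proof of the full theorem other than the original one.

The proof given here uses two rotations. The first replaces the constant regressor that defines the sample mean by a Gaussian one. All five estimators then become functions of a fixed $4\times4$ block of a central Wishart matrix and the same block of its inverse. The second expresses these blocks through two nested sums of independent $4\times4$ matrices. What remains is a first-order expansion and one application of Lyapunov's theorem. No spectral theory, non-central distribution or auxiliary covariance matrix is needed.

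The tools are classical. Random rotations are the method of Wijsman (1957), and exchanging the constant vector for a random one is the idea behind the geometric derivation of $T^2$ in Hotelling (1931). Our two lemmas are forms of the partition theorem for Wishart matrices (Muirhead, 1982, Theorem 3.2.10), and we prove both. For fixed $p$, Pav (2013) collects the mean and covariance in one augmented second moment matrix and applies the delta method to its inverse. Our contribution is to combine these ideas so that a fixed-dimensional argument proves the whole theorem.

Section 2 states the theorem, Section 3 deduces the results on the shrinkage test, and Section 4 concludes. The proof of the theorem is in the Appendix.

## 2 Sample estimators and their joint distribution

Let $\mathbf x_1,\dots,\mathbf x_n$ be independent $\mathcal N_p(\boldsymbol\mu,\boldsymbol\Sigma)$ vectors, with $\boldsymbol\Sigma$ positive definite and $n>p$. Let $\mathbf b$ be a non-random target portfolio with $\mathbf b'\mathbf 1_p=1$. All of $p,\boldsymbol\mu,\boldsymbol\Sigma,\mathbf b$ may depend on $n$, and $c_n=p/n$. The parameters of interest are

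$$
R=\frac{\mathbf 1_p'\boldsymbol\Sigma^{-1}\boldsymbol\mu}{\mathbf 1_p'\boldsymbol\Sigma^{-1}\mathbf 1_p},\quad
V=\frac1{\mathbf 1_p'\boldsymbol\Sigma^{-1}\mathbf 1_p},\quad
s=\boldsymbol\mu'\mathbf Q\boldsymbol\mu,\quad
R_b=\mathbf b'\boldsymbol\mu,\quad
V_b=\mathbf b'\boldsymbol\Sigma\mathbf b .
$$

Thus $R$ and $V$ are the mean and variance of the GMV portfolio. We write $\Delta=R_b-R$.

Let $\bar{\mathbf x}$ be the sample mean and $\hat{\boldsymbol\Sigma}$ the sample covariance matrix with divisor $n-1$. Define $\hat{\mathbf Q}$ like $\mathbf Q$, with $\hat{\boldsymbol\Sigma}$ in place of $\boldsymbol\Sigma$. The estimators are

$$
\hat R=\frac{\mathbf 1_p'\hat{\boldsymbol\Sigma}^{-1}\bar{\mathbf x}}{\mathbf 1_p'\hat{\boldsymbol\Sigma}^{-1}\mathbf 1_p},\qquad
\hat V_c=\frac{1}{(1-c_n)\mathbf 1_p'\hat{\boldsymbol\Sigma}^{-1}\mathbf 1_p},\qquad
\hat s_c=(1-c_n)\bar{\mathbf x}'\hat{\mathbf Q}\bar{\mathbf x}-c_n,
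$$

together with $\hat R_b=\mathbf b'\bar{\mathbf x}$ and $\hat V_b=\mathbf b'\hat{\boldsymbol\Sigma}\mathbf b$. Their errors form the vector

$$
\mathbf t=(\hat R-R,\ \hat V_c-V,\ \hat s_c-s,\ \hat R_b-R_b,\ \hat V_b-V_b)'.
$$

Inside a limiting distribution, each parameter stands for its limit.

**Theorem 1** (Bodnar et al., 2020, Theorem 1). *Suppose that $c_n\to c\in[0,1)$ and that $V,V_b,s,\Delta$ have finite limits as $n\to\infty$. Then $\sqrt n\,\mathbf t\xrightarrow{d}\mathcal N_5(\mathbf 0,\boldsymbol\Omega_\alpha)$, where*

$$
\boldsymbol\Omega_\alpha=
\begin{pmatrix}
\frac{V(s+1)}{1-c}&0&0&V&-2V\Delta\\
0&\frac{2V^2}{1-c}&0&0&2V^2\\
0&0&\frac{2((s+1)^2+c-1)}{1-c}&2\Delta&-2\Delta^2\\
V&0&2\Delta&V_b&0\\
-2V\Delta&2V^2&-2\Delta^2&0&2V_b^2
\end{pmatrix}.
\tag{1}
$$

**Remark 1.** Bodnar et al. (2020) assume bounded parameters and leave their convergence implicit. Convergence of $V,V_b,s,\Delta$ is equivalent to convergence of the matrix (1). If they are only bounded, every subsequence has a further subsequence along which they converge. The proof applies along it, so the Prokhorov distance between the law of $\sqrt n\,\mathbf t$ and $\mathcal N_5(\mathbf 0,\boldsymbol\Omega_\alpha)$, evaluated at the current parameters, tends to zero. Both readings of the original statement are therefore covered.

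No rate is required in $c_n\to c$. The proof includes the cases of $c=0$, fixed $p$, singular $\boldsymbol\Omega_\alpha$, and linearly dependent $\mathbf 1_p,\boldsymbol\mu,\boldsymbol\Sigma\mathbf b$.

## 3 Test based on the shrinkage intensity

The other two theorems of Bodnar et al. (2020) follow from Theorem 1 by Slutsky's lemma, as in their paper. We include the deductions for completeness.

### 3.1 Estimator of the optimal shrinkage intensity

The limiting optimal shrinkage intensity is $\alpha^*=A(c)/B(c)$, where

$$
\begin{aligned}
A(c)&=\gamma(V_b-V)-\Big(1+\frac1{1-c}\Big)\Delta+\frac{s}{\gamma(1-c)},\\
B(c)&=\gamma(V_b-V)+\frac{\gamma cV-2\Delta}{1-c}+\frac{s+c}{\gamma(1-c)^3}.
\end{aligned}
$$

Substituting $c_n$ and the five estimators gives $\hat A_n$, $\hat B_n$ and $\hat\alpha_c^*=\hat A_n/\hat B_n$. Both $A$ and $B$ are affine in $(R,V,s,R_b,V_b)$, with respective gradients

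$$
\begin{aligned}
\mathbf d_0&=\Big(1+\tfrac1{1-c},\ -\gamma,\ \tfrac1{\gamma(1-c)},\ -1-\tfrac1{1-c},\ \gamma\Big)',\\
\mathbf d_1&=\Big(\tfrac2{1-c},\ \tfrac\gamma{1-c}-2\gamma,\ \tfrac1{\gamma(1-c)^3},\ -\tfrac2{1-c},\ \gamma\Big)'.
\end{aligned}
$$

**Theorem 2.** *In addition to the assumptions of Theorem 1, let $c_n=c+o(n^{-1/2})$ and let $B(c)$ have a nonzero limit $B$. Then, with $\mathbf d=\mathbf d_0-\alpha^*\mathbf d_1$,*

$$
\sqrt n(\hat\alpha_c^*-\alpha^*)\xrightarrow{d}\mathcal N\big(0,\ \mathbf d'\boldsymbol\Omega_\alpha\mathbf d/B^2\big).
$$

The original derivation also uses both conditions: the rate appears in its equation (27), and its variance formula divides by $B^2$.

*Proof.* Put $\alpha_n=A(c_n)/B(c_n)$. Since $A$ and $B$ are affine,

$$
\hat\alpha_c^*-\alpha_n=\big(\mathbf d_0(c_n)-\alpha_n\mathbf d_1(c_n)\big)'\mathbf t\,/\hat B_n .
$$

Theorem 1 gives $\hat B_n\to B$ in probability, and $\alpha_n-\alpha^*=O(|c_n-c|)=o(n^{-1/2})$. Now apply Theorem 1 and Slutsky's lemma. $\square$

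### 3.2 Distribution under the null hypothesis

To test $\mathbf w_{EU}=\mathbf w_0$, take $\mathbf b=\mathbf w_0$. Under this hypothesis $\Delta=s/\gamma$ and $V_b-V=s/\gamma^2$, so $\alpha^*=0$. Let $\hat{\boldsymbol\Omega}_\alpha$ be (1) with the estimators substituted.

**Theorem 3.** *Under the assumptions of Theorem 2, if $\alpha^*=0$, then*

$$
\sqrt n\,\hat\alpha_c^*\xrightarrow{d}\mathcal N\big(0,\ \mathbf d_0'\boldsymbol\Omega_\alpha\mathbf d_0/B^2\big),
\qquad
T_\alpha=\frac{\sqrt n\,\hat\alpha_c^*\hat B_n}{(\mathbf d_0'\hat{\boldsymbol\Omega}_\alpha\mathbf d_0)^{1/2}}\xrightarrow{d}\mathcal N(0,1).
$$

*Proof.* The first claim is a special case of Theorem 2. Since $\hat{\boldsymbol\Omega}_\alpha$ is consistent by Theorem 1, the second follows once $\mathbf d_0'\boldsymbol\Omega_\alpha\mathbf d_0>0$. As $A(0)=B(0)$, the assumptions force $c>0$. Moreover,

$$
\boldsymbol\Omega_\alpha=\boldsymbol\Omega_\alpha\big|_{c=0}+\frac c{1-c}\operatorname{diag}\big(V(s+1),\,2V^2,\,2(s+1)^2,\,0,\,0\big).
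$$

The first summand is positive semidefinite, since it is the covariance matrix computed in Step 4 of the Appendix with $N$ replaced by $n$. The third entry of $\mathbf d_0$ is nonzero, so positivity follows. $\square$

## 4 Summary

Under normality, the five estimators behind the EU test have an exact representation in dimension at most four. To first order, the number of assets enters only through a loss of observations: forms in the Wishart matrix average $n$ independent terms, while forms in its inverse average about $n-p$ of the same terms. This explains why the factor $1/(1-c)$ appears in three diagonal entries of $\boldsymbol\Omega_\alpha$ and nowhere else.

## 5 Appendix

The only central limit theorem we need is Lyapunov's, a special case of van der Vaart (1998, Proposition 2.27). For each $n$, let $\boldsymbol\xi_{n1},\dots,\boldsymbol\xi_{nn}$ be independent centered vectors of a fixed dimension. If $\sum_i E\|\boldsymbol\xi_{ni}\|^4\to0$ and $\sum_i\operatorname{Cov}(\boldsymbol\xi_{ni})\to\boldsymbol\Omega$, then $\sum_i\boldsymbol\xi_{ni}\xrightarrow{d}\mathcal N(\mathbf 0,\boldsymbol\Omega)$. The matrix $\boldsymbol\Omega$ may be singular.

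Call a matrix *standard Gaussian* if its entries are independent $\mathcal N(0,1)$ variables. It remains so after multiplication by an orthogonal matrix independent of it. Let $\mathbf G$ be an $n\times(p+1)$ standard Gaussian matrix, and put

$$
\mathbf W=\frac1n\mathbf G'\mathbf G=\begin{pmatrix}\omega&\mathbf a'\\ \mathbf a&\mathbf W_{22}\end{pmatrix},
\qquad
\mathbf S=\mathbf W_{22}-\frac{\mathbf a\mathbf a'}{\omega},
$$

where $\omega$ is a scalar. Since $n>p$, the matrix $\mathbf W$ is almost surely invertible. We write $[\,\cdot\,]_k$ for the upper left $k\times k$ block of a matrix.

**Lemma 1.** *The pair $(\mathbf a/\sqrt\omega,\ \mathbf S)$ has the joint law of the sample mean and the sample covariance matrix, with divisor $n$, of $n$ independent $\mathcal N_p(\mathbf 0,\mathbf I)$ vectors.*

*Proof of Lemma 1.* Write $\mathbf G=(\mathbf g,\mathbf Z)$, where $\mathbf g$ is the first column. As $\|\mathbf g\|^2=n\omega$, there is an orthogonal $\mathbf O$, depending only on $\mathbf g$, with $\mathbf O\mathbf g=\sqrt\omega\,\mathbf 1_n$. Then $\tilde{\mathbf Z}=\mathbf O\mathbf Z$ is standard Gaussian, $\mathbf a/\sqrt\omega=\tilde{\mathbf Z}'\mathbf 1_n/n$ and $\mathbf W_{22}=\tilde{\mathbf Z}'\tilde{\mathbf Z}/n$. The rows of $\tilde{\mathbf Z}$ are the required sample. $\square$

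**Lemma 2.** *Let $1\le k\le p+1$ and $N=n-(p+1)+k$. Let $\mathbf y_1,\dots,\mathbf y_n$ be independent $\mathcal N_k(\mathbf 0,\mathbf I)$ vectors, and put $\mathbf E_m=\frac1m\sum_{i=1}^m(\mathbf y_i\mathbf y_i'-\mathbf I)$. Then*

$$
\big([\mathbf W]_k,\ [\mathbf W^{-1}]_k\big)\overset d=\Big(\mathbf I+\mathbf E_n,\ \frac nN(\mathbf I+\mathbf E_N)^{-1}\Big).
$$

*Proof of Lemma 2.* Now write $\mathbf G=(\mathbf Y,\mathbf Z)$, where $\mathbf Y$ has $k$ columns. Let $\mathbf P$ be the orthogonal projection onto the orthogonal complement of the columns of $\mathbf Z$, with $\mathbf P=\mathbf I$ if there are none. It has rank $N$ almost surely. We have $[\mathbf W]_k=\mathbf Y'\mathbf Y/n$ and, by block inversion, $[\mathbf W^{-1}]_k=n(\mathbf Y'\mathbf P\mathbf Y)^{-1}$. Write $\mathbf P=\mathbf O'\operatorname{diag}(\mathbf I_N,\mathbf 0)\mathbf O$, with $\mathbf O$ orthogonal and depending only on $\mathbf Z$. Then $\mathbf O\mathbf Y$ is standard Gaussian, and its rows $\mathbf y_i'$ satisfy $\mathbf Y'\mathbf Y=\sum_{i\le n}\mathbf y_i\mathbf y_i'$ and $\mathbf Y'\mathbf P\mathbf Y=\sum_{i\le N}\mathbf y_i\mathbf y_i'$. $\square$

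*Proof of Theorem 1.*

**Step 1: four non-random vectors.** Choose a square matrix $\boldsymbol\Gamma$ with $\boldsymbol\Gamma\boldsymbol\Gamma'=\boldsymbol\Sigma$. Put $\boldsymbol\theta=\boldsymbol\Gamma^{-1}(\boldsymbol\mu-R\mathbf 1_p)$ and define, in $\mathbb R^{p+1}$,

$$
\mathbf e=\begin{pmatrix}1\\ \mathbf 0\end{pmatrix},\quad
\mathbf u=\begin{pmatrix}0\\ \sqrt V\,\boldsymbol\Gamma^{-1}\mathbf 1_p\end{pmatrix},\quad
\mathbf v=\begin{pmatrix}-1\\ \boldsymbol\theta\end{pmatrix},\quad
\boldsymbol\beta=\begin{pmatrix}0\\ \boldsymbol\Gamma'\mathbf b\end{pmatrix}.
$$

The definitions of the parameters give

$$
\begin{gathered}
\mathbf e'\mathbf e=\mathbf u'\mathbf u=1,\qquad \mathbf v'\mathbf v=1+s,\qquad \boldsymbol\beta'\boldsymbol\beta=V_b,\\
\mathbf e'\mathbf v=-1,\qquad \mathbf u'\boldsymbol\beta=\sqrt V,\qquad \mathbf v'\boldsymbol\beta=\Delta,\qquad
\mathbf e'\mathbf u=\mathbf e'\boldsymbol\beta=\mathbf u'\mathbf v=0 .
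\end{gathered}
\tag{2}
$$

In particular, the four vectors are bounded. Replacing $\boldsymbol\Gamma$ by $\boldsymbol\Gamma\mathbf O$, with $\mathbf O$ orthogonal, applies $\mathbf O'$ to the last $p$ coordinates of each. We can therefore choose $\boldsymbol\Gamma$ so that all four vanish outside the first $k=\min(4,p+1)$ coordinates.

**Step 2: exact formulas.** By Lemma 1 we may take

$$
\bar{\mathbf x}=\boldsymbol\mu+\boldsymbol\Gamma\mathbf a/\sqrt\omega,\qquad
\hat{\boldsymbol\Sigma}=\tfrac n{n-1}\boldsymbol\Gamma\mathbf S\boldsymbol\Gamma'.
$$

Block inversion gives $\mathbf W^{-1}=\mathbf e\mathbf e'/\omega+\mathbf K'\mathbf S^{-1}\mathbf K$, where $\mathbf K=(-\mathbf a/\omega,\ \mathbf I_p)$. Put

$$
\mathbf h=\begin{pmatrix}-\sqrt\omega\\ \boldsymbol\theta\end{pmatrix},\qquad
\mathbf r=\bar{\mathbf x}-R\mathbf 1_p,\qquad
\kappa=(1-c_n)\frac{n-1}n,\qquad
\mathbf M=\kappa\mathbf W^{-1}.
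$$

Then $\mathbf K\mathbf u=\sqrt V\,\boldsymbol\Gamma^{-1}\mathbf 1_p$ and $\mathbf K\mathbf h=\boldsymbol\Gamma^{-1}\mathbf r$, so

$$
\begin{aligned}
\mathbf u'\mathbf M\mathbf u&=(1-c_n)V\,\mathbf 1_p'\hat{\boldsymbol\Sigma}^{-1}\mathbf 1_p,\\
\mathbf u'\mathbf M\mathbf h&=(1-c_n)\sqrt V\,\mathbf 1_p'\hat{\boldsymbol\Sigma}^{-1}\mathbf r,\\
\mathbf h'\mathbf M\mathbf h&=(1-c_n)\,\mathbf r'\hat{\boldsymbol\Sigma}^{-1}\mathbf r+\kappa .
\end{aligned}
$$

Since $\hat{\mathbf Q}\mathbf 1_p=\mathbf 0$, we have $\bar{\mathbf x}'\hat{\mathbf Q}\bar{\mathbf x}=\mathbf r'\hat{\mathbf Q}\mathbf r$. Hence

$$
\begin{gathered}
\hat R-R=\sqrt V\,\frac{\mathbf u'\mathbf M\mathbf h}{\mathbf u'\mathbf M\mathbf u},\qquad
\hat V_c=\frac V{\mathbf u'\mathbf M\mathbf u},\qquad
\hat s_c=\mathbf h'\mathbf M\mathbf h-\frac{(\mathbf u'\mathbf M\mathbf h)^2}{\mathbf u'\mathbf M\mathbf u}-\kappa-c_n,\\
\hat R_b-R_b=\frac{\mathbf e'\mathbf W\boldsymbol\beta}{\sqrt\omega},\qquad
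\hat V_b=\frac n{n-1}\Big(\boldsymbol\beta'\mathbf W\boldsymbol\beta-\frac{(\mathbf e'\mathbf W\boldsymbol\beta)^2}{\omega}\Big).
\end{gathered}
\tag{3}
$$

**Step 3: linearization.** The right-hand sides of (3), including $\omega$ and $\mathbf h$, depend on $\mathbf W$ only through $[\mathbf W]_k$ and $[\mathbf W^{-1}]_k$. We regard $\mathbf e,\mathbf u,\mathbf v,\boldsymbol\beta,\mathbf h$ as vectors in $\mathbb R^k$ and substitute the representation of Lemma 2.

Because $k\le4$ and $N/n\to1-c>0$, Chebyshev's inequality shows that $\mathbf E_n$ and $\mathbf E_N$ are $O_P(n^{-1/2})$. Also, $\kappa n/N$ and $\kappa+c_n$ both equal $1+O(n^{-1})$. Writing $\doteq$ for equality up to $O_P(n^{-1})$, we obtain

$$
[\mathbf W]_k=\mathbf I+\mathbf E_n,\qquad [\mathbf M]_k\doteq\mathbf I-\mathbf E_N,\qquad \omega=1+\mathbf e'\mathbf E_n\mathbf e .
$$

Now $\mathbf u'\mathbf h=0$, $\mathbf h'\mathbf h=\omega+s$ and $\mathbf h=\mathbf v+O_P(n^{-1/2})$. Therefore

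$$
\mathbf u'\mathbf M\mathbf u\doteq1-\mathbf u'\mathbf E_N\mathbf u,\qquad
\mathbf u'\mathbf M\mathbf h\doteq-\mathbf u'\mathbf E_N\mathbf v,\qquad
\mathbf h'\mathbf M\mathbf h\doteq\omega+s-\mathbf v'\mathbf E_N\mathbf v .
$$

The two squared terms in (3) are $O_P(n^{-1})$, so

$$
\mathbf t\doteq\boldsymbol\ell:=
\begin{pmatrix}
-\sqrt V\,\mathbf u'\mathbf E_N\mathbf v\\
V\,\mathbf u'\mathbf E_N\mathbf u\\
\mathbf e'\mathbf E_n\mathbf e-\mathbf v'\mathbf E_N\mathbf v\\
\mathbf e'\mathbf E_n\boldsymbol\beta\\
\boldsymbol\beta'\mathbf E_n\boldsymbol\beta
\end{pmatrix}.
\tag{4}
$$

**Step 4: the limit.** The vector $\sqrt n\,\boldsymbol\ell$ is a sum of $n$ independent centered vectors. The $i$th has norm at most a constant times $n^{-1/2}(1+\|\mathbf y_i\|^2)$, so their fourth moments sum to $O(n^{-1})$. It remains to compute $\mathbf C=n\operatorname{Cov}(\boldsymbol\ell)$.

The averages $\mathbf E_j$ and $\mathbf E_m$ share $\min(j,m)$ terms. By the formula for Gaussian fourth moments, any non-random $\mathbf f_1,\dots,\mathbf f_4\in\mathbb R^k$ satisfy

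$$
\operatorname{Cov}(\mathbf f_1'\mathbf E_j\mathbf f_2,\ \mathbf f_3'\mathbf E_m\mathbf f_4)
=\frac{(\mathbf f_1'\mathbf f_3)(\mathbf f_2'\mathbf f_4)+(\mathbf f_1'\mathbf f_4)(\mathbf f_2'\mathbf f_3)}{\max(j,m)} .
$$

Apply this to (4), using (2) and writing $q=n/N$. Every term containing $\mathbf e'\mathbf u$, $\mathbf e'\boldsymbol\beta$ or $\mathbf u'\mathbf v$ vanishes. This gives $C_{12}=C_{13}=C_{23}=C_{24}=C_{45}=0$ and leaves

$$
\begin{aligned}
C_{11}&=qV(\mathbf u'\mathbf u)(\mathbf v'\mathbf v)=qV(1+s), &\qquad C_{14}&=-\sqrt V(\mathbf u'\boldsymbol\beta)(\mathbf v'\mathbf e)=V,\\
C_{22}&=2qV^2(\mathbf u'\mathbf u)^2=2qV^2, & C_{15}&=-2\sqrt V(\mathbf u'\boldsymbol\beta)(\mathbf v'\boldsymbol\beta)=-2V\Delta,\\
C_{33}&=2-4(\mathbf e'\mathbf v)^2+2q(\mathbf v'\mathbf v)^2=2q(1+s)^2-2, & C_{25}&=2V(\mathbf u'\boldsymbol\beta)^2=2V^2,\\
C_{44}&=(\mathbf e'\mathbf e)(\boldsymbol\beta'\boldsymbol\beta)=V_b, & C_{34}&=-2(\mathbf v'\mathbf e)(\mathbf v'\boldsymbol\beta)=2\Delta,\\
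C_{55}&=2(\boldsymbol\beta'\boldsymbol\beta)^2=2V_b^2, & C_{35}&=-2(\mathbf v'\boldsymbol\beta)^2=-2\Delta^2 .
\end{aligned}
$$

Since $q\to1/(1-c)$, we have $\mathbf C\to\boldsymbol\Omega_\alpha$. Lyapunov's theorem gives $\sqrt n\,\boldsymbol\ell\xrightarrow{d}\mathcal N_5(\mathbf 0,\boldsymbol\Omega_\alpha)$, and by (4) the same holds for $\sqrt n\,\mathbf t$. $\square$
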